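\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Testing for a change in covariance:\\ a direct proof of the null limit of the ratio statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given that the ratio statistic of Ryan and Killick, evaluated at a single candidate changepoint, is asymptotically normal when there is no change. The assumptions are theirs: independent standardised entries with a common fourth moment, a Lindeberg condition, and a dimension proportional to, but smaller than, both sample sizes. We reveal the variables one at a time. Each new variable produces a rank one update, two exact identities telescope, and the martingale central limit theorem applies. No limit theorem for random matrices, Stieltjes transform, contour integral or bound on extreme eigenvalues is used. The calculation also corrects the limiting mean and variance printed in the original preprint, and includes their dependence on the fourth moment.
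\end{abstract}

\noindent{\it Keywords:} changepoint, ratio matrices, martingale, rank one update

\section{Introduction}

When many quantities are monitored together, a change in the system may show in their covariance and not in their mean. \citet{RK} met this situation in photographs of soil, where they used the dependence between pixels to track surface water. An analyst with such data seldom knows the covariance before the change, so it is useful to have a test whose threshold does not depend on it. Setting that threshold requires the null distribution of the test statistic, which is the subject of this paper.

Changes in covariance have been studied in fixed dimension by \citet{Aue}, among many others. When the dimension is comparable to the sample size, \citet{DD} use likelihood ratios, while \citet{RK} use the eigenvalues of the ratio of two sample covariance matrices. The main result of the latter paper, its Theorem 3.1, is a normal limit for the statistic at a given candidate changepoint.

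The existing proof has three layers. The first is the central limit theorem of \citet{BS04} for sample covariance matrices. The second is its extension to ratio matrices by \citet{Zheng}. These establish weak convergence of a Stieltjes transform process on a contour, which must be kept clear of the extreme eigenvalues. The third layer is the evaluation of single and double contour integrals by \citet{RK}. For Gaussian data the eigenvalues can also be studied through the Jacobi ensemble \citep{DP,BG}. Under the general moment assumptions, we know of no earlier proof that avoids the first two layers.

The work closest to ours in method is that of \citet{Dor}, who treats likelihood ratio tests for covariance matrices by adding one variable at a time. She obtains a martingale from the linear terms and a constant from the quadratic terms. That approach descends from the method of perpendiculars for random determinants \citep{Girko,NV,BPZ}, and relies on a determinant being a product of distances. The ratio statistic is not a determinant, and we replace the product formula by the pseudoinverse update of \citet{Greville}. Recently \citet{BCLQ} have built a different martingale from ratio matrices, by adding observations and working with resolvents.

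In this work we replace all three layers by one direct argument. In Section \ref{sec:test}, we express the statistic through traces that obey exact recursions. In Section \ref{sec:rmt}, we state the limit theorem and outline its proof. The constants printed by \citet{RK} are not correct, so we prove their theorem, under their assumptions, with corrected constants. Section \ref{sec:practical} lists the differences. The complete proof is in the two appendices.

\section{Two Sample Tests for the Covariance}\label{sec:test}

Let the rows of $U\in\mathbb{R}^{a\times p}$ and $V\in\mathbb{R}^{b\times p}$ be the observations before and after a candidate changepoint, and let $n=a+b$. The ratio matrix is $R=(V^TV/b)^{-1}(U^TU/a)$. In terms of its eigenvalues $\lambda_j$, the statistic is
\begin{equation}\label{eq:T}
T=\sum_{j=1}^p f^*(\lambda_j)=\tr(I-R)^2+\tr(I-R^{-1})^2,\qquad f^*(t)=(1-t)^2+(1-1/t)^2 .
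\end{equation}
We set $T=0$ if $U^TU$ or $V^TV$ is singular. A common invertible linear map of the observations replaces $R$ by a similar matrix, so under the null hypothesis the covariance may be taken to be the identity. Exchanging the samples exchanges the two traces in \eqref{eq:T}, and we concentrate on the first.

Let $U_k,V_k$ consist of the first $k$ columns of $U,V$, and let $x\in\mathbb{R}^n$ be column $k+1$ of the stacked matrix $\binom{U}{V}$. When $V_k$ has rank $k$, put $V_k^+=(V_k^TV_k)^{-1}V_k^T$ and
\[
M=U_kV_k^+,\qquad L=(I_a,\,-M),\qquad Q=\diag(0,\,I_b-V_kV_k^+),\qquad d=b-k .
\]
If the second block of $x$ is regressed on $V_k$, then $Qx$ holds the residuals and $Lx$ holds the errors made in predicting the first block. The matrix $Q$ is an orthogonal projection of rank $d$, and $LQ=0$. We suppress the index $k$, and write $\Delta$ for the increment from $k$ to $k+1$. Set
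\[
C=LL^T=I_a+U_k(V_k^TV_k)^{-1}U_k^T,\qquad G=L^TL,\qquad s_j=\tr C^j=\tr G^j\quad(j\ge1).
\]
At $k=0$ every $s_j$ equals $a$, and at $k=p$
\begin{equation}\label{eq:R}
\tr R=(b/a)(s_1-a),\qquad \tr R^2=(b/a)^2(s_2-2s_1+a).
\end{equation}
It is therefore enough to follow $s_1$ and $s_2$. To describe their increments, let
\[
q=x^TQx,\qquad \rho_j=\frac{x^TG^jx}{q},\qquad r_j=\frac{s_j}{d},\qquad W_j=G^j-r_jQ,\qquad z_j=\rho_j-r_j=\frac{x^TW_jx}{q}.
\]

\begin{proposition}\label{prop:update}
Suppose that $V_k$ has rank $k$ and $q>0$. Then $V_{k+1}$ has rank $k+1$, and:
\begin{enumerate}
\item $\Delta Q=-Qxx^TQ/q$, \ $\Delta L=-Lxx^TQ/q$ \ and \ $\Delta C=Lxx^TL^T/q$;
\item the quantities $H_1=(d+1)s_1$ and $H_2=\frac12(d+1)\{(d+2)s_2-s_1^2\}$ satisfy
\begin{equation}\label{eq:key}
\Delta H_1=d\,z_1,\qquad \Delta H_2=d(d+1)z_2+\tfrac12d^2z_1^2 .
\end{equation}
\end{enumerate}
\end{proposition}

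The first part is a form of Greville's update. The second part drives the proof. The matrix $W_j$ has trace zero and depends only on the earlier columns, so the numerator of $z_j$ is a martingale difference when the entries are independent and standardised.

Throughout, a hat indicates that the roles of the two samples are exchanged, with the order of the coordinates of $\mathbb{R}^n$ unchanged. For example, $\hat d=a-k$, $\hat M=V_kU_k^+$, $\hat L=(-\hat M,\,I_b)$ and $\hat Q=\diag(I_a-U_kU_k^+,\,0)$.

\section{Random Matrix Theory}\label{sec:rmt}

We work under the assumptions of \citet{RK}, whose $n_1,n_2$ are our $a,b$.

\begin{assumption}\label{as1}
The entries of $U$ and $V$ are real and jointly independent, with mean $0$, variance $1$ and fourth moment $1+\kappa$. Their distributions may differ. For every $\eta>0$,
\[
\frac1{ap}\sum_{i,j}\E\,U_{ij}^4\ind(|U_{ij}|\ge\eta\sqrt a)\to0,\qquad
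\frac1{bp}\sum_{i,j}\E\,V_{ij}^4\ind(|V_{ij}|\ge\eta\sqrt b)\to0 .
\]
\end{assumption}

\begin{assumption}\label{as2}
As $n\to\infty$, the ratios $\bm y=(y_1,y_2)=(p/a,p/b)$ converge to $\bm\gamma\in(0,1)^2$.
\end{assumption}

Let $h=(y_1+y_2-y_1y_2)^{1/2}$ and $t_\pm=(1\pm h)^2/(1-y_2)^2$. The statistic is centred using the probability distribution
\begin{equation}\label{eq:F}
F_{\bm y}(\dd t)=\frac{(1-y_2)\sqrt{(t_+-t)(t-t_-)}}{2\pi t(y_1+y_2t)}\,\dd t,\qquad t_-\le t\le t_+ .
\end{equation}
This is the limiting spectral distribution of ratio matrices \citep{Wachter,Silv}, although we use only the formula and not the convergence. Put $\beta=\kappa-2$, which is zero for Gaussian data, and
\begin{gather*}
K_2=\frac{2h(1+h^2)}{(1-y_2)^4}-\frac{2h}{(1-y_2)^2},\qquad K_3=\frac{h^2}{(1-y_2)^4},\qquad
\omega=(1-y_2)\Big(\frac{K_2}{h}-\frac{2y_2K_3}{h^2}\Big),\\
\mu_1=\frac{K_2y_2}{h}+K_3\Big(1-\frac{y_2^2}{h^2}\Big)+\beta\Big\{y_2\omega+\frac{y_1+y_2}{(1-y_2)^2}\Big\}.
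\end{gather*}
In the hatted versions of these constants, $y_1$ and $y_2$ are exchanged.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as1} and \ref{as2}, $U^TU$ and $V^TV$ are invertible with probability tending to one, and
\[
T-p\int f^*\,\dd F_{\bm y}\to\mathcal N\big(\mu(\bm\gamma),\sigma^2(\bm\gamma)\big)
\]
in distribution, where $\mu(\bm y)=\mu_1+\hat\mu_1$ and
\begin{align*}
\sigma^2(\bm y)={}&2(K_2^2+2K_3^2+\hat K_2^2+2\hat K_3^2)+\beta(y_1+y_2)(\omega-\hat\omega)^2\\
&-4(1-h^2)(K_2-2hK_3)(\hat K_2-2h\hat K_3)+8(1-h^2)^2K_3\hat K_3 .
\end{align*}
\end{theorem}

To prove the theorem we sum \eqref{eq:key} over $k$. Replacing the denominator $q$ of $z_j$ by its conditional mean $d$ turns the linear terms into a martingale. The error in that replacement, and the term in $z_1^2$, obey a law of large numbers and contribute only to the mean. The conditional variances involve just $s_1,\dots,s_4$, their hatted versions and, if $\beta\neq0$, some diagonal entries. All of these are determined by the same rank one update.

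Besides textbook inequalities, we use two results from \citet{HH}. Both concern martingale differences $D_i$.
\begin{itemize}
\item \emph{The martingale central limit theorem} (Corollary 3.1 and the remarks after it). In a triangular array, suppose that the conditional variances have a sum converging in probability to a constant $\sigma^2$, and that $\sum_i\E D_i^2\ind(|D_i|>\epsilon)\to0$ for all $\epsilon>0$. Then $\sum_iD_i\to\mathcal N(0,\sigma^2)$ in distribution.
\item \emph{Burkholder's inequality} (Theorem 2.10, followed by the triangle inequality). For an absolute constant $c$, we have $\|\sum_iD_i\|_4^2\le c\sum_i\|D_i\|_4^2$.
\end{itemize}

\section{Practical Considerations}\label{sec:practical}

Three points matter when Theorem \ref{thm:main} is used in place of the statement in \citet{RK}. We compare with their arXiv preprint, where $K_j$ and $\hat K_j$ are written $K_{j,1}$ and $K_{j,2}$. We have not examined the journal version.

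\subsection{The Centring Term}
The centring should be evaluated at the actual ratios $\bm y$, as \citet{RK} do in their procedure. It may be evaluated at the limit if $\bm y-\bm\gamma=o(1/p)$, but Assumption \ref{as2} provides no such rate. Step 1 of the proof gives the closed form
\[
\int f^*\,\dd F_{\bm y}=\sum_{i=1}^2\Big\{\frac{y_i^2}{(1-y_i)^2}+\frac{h^2}{(1-y_i)^3}\Big\}.
\]

\subsection{The Limiting Moments}
When $\beta=0$ the printed mean is twice ours, because an integral with prefactor $1/(4\pi i)$ is evaluated there with prefactor $1/(2\pi i)$. The printed variance counts the covariance of the two traces in \eqref{eq:T} once instead of twice, and loses a further factor of two in the part of that covariance containing $K_{3,1}$.

For Gaussian data with $a=b=2p$, the centring is $14p$ and Theorem \ref{thm:main} gives $\mathcal N(64,7704)$. The printed formulas give $\mathcal N(128,7758)$. As an independent check, the moments of the inverted Wishart distribution \citep{vR} give
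\[
\E\tr R=\frac{2p^2}{p-1},\qquad \E\tr R^2=\frac{2p(5p^2-2p+1)}{(p-1)(p-3)},
\]
and hence $\E T=14p+64+O(1/p)$.

\subsection{The Fourth Moment}
The printed constants do not involve $\kappa$, whereas the limit does. For $a=b=2p$ the limiting mean is $64+24\beta$. Centred exponential entries have $\beta=6$, and so shift the statistic by about $1.6$ standard deviations. The terms in $\beta$ are not a new phenomenon. They appear as contour integrals in \citet{Zheng}; see also Theorem 2.2 of \citet{BJYZ}.

\section{Conclusion}

We have derived the null limit of the ratio statistic from a rank one update and the martingale central limit theorem, under the original assumptions and with corrected constants. The update supplies the invertibility of the sample covariances, the moment bounds, the martingale and the constants.

The argument has two limitations. It uses the particular form of $f^*$, whereas the theorem of \citet{Zheng} covers general analytic functions. Also, like the original result, it concerns one candidate changepoint and not the maximum over all candidates.

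\appendix

\section{Auxiliary Results}

Assumptions \ref{as1} and \ref{as2} are in force, so $a,b,p,d,\hat d$ are all of order $n$. The assumptions are symmetric in the samples, so each statement also holds with hats. We write $\E_k$ for expectation given the first $k$ columns, and $c$ for constants that do not depend on $n$ or $k$. Sums over $k$ run over $0\le k<p$. All error terms are uniform in $k$; in particular, $o_P$ and $O_P$ refer to the maximum over $k$.

Call a sequence of symmetric $n\times n$ matrices $W=W(k)$ \emph{admissible} if $W(k)$ is a function of the first $k$ columns and $\E\tr W^4=O(n)$. Linear combinations with bounded deterministic coefficients preserve admissibility. Put
\[
\xi(W)=\frac{x^TWx-\tr W}{n},\qquad \langle W,W'\rangle=2\tr WW'+\beta\sum_iW_{ii}W'_{ii}.
\]
Expanding the products gives $\E_k\xi(W)=0$ and $\E_k\xi(W)\xi(W')=n^{-2}\langle W,W'\rangle$. Since $(\tr W^2)^2\le n\tr W^4$, admissible matrices satisfy
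\begin{equation}\label{eq:L2}
\sum_k\E\,\xi(W)^2=O(1).
\end{equation}
The first lemma is a variant of a standard estimate for quadratic forms \citep[Lemma B.26]{BS10}.

\begin{lemma}\label{lem:quad}
Let $W,W'$ be admissible and let $\xi=\xi(W)$. Then:
\begin{enumerate}
\item $\sum_k\E\,\xi^2\ind(|\xi|>\epsilon)\to0$ for every $\epsilon>0$, and hence $\max_k|\xi|\to0$ in probability;
\item $\sum_k\xi(W)\xi(W')=n^{-2}\sum_k\langle W,W'\rangle+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i=x_i^2\ind(|x_i|>\eta\sqrt n)$, where $\eta\to0$ so slowly that $\epsilon_n=n^{-2}\sum_{k,i}\E u_i^2\to0$. Write $\xi=\xi_1+\xi_2$ with $\xi_2=n^{-1}\sum_iW_{ii}(u_i-\E u_i)$. As $\E u_i^2\le1+\kappa$ and $\sum_iW_{ii}^4\le\tr W^4$, the Cauchy--Schwarz inequality gives
\[
\sum_k\E\xi_2^2\le n^{-2}\sum_{k,i}\E W_{ii}^2\,\E u_i^2\le c\,\epsilon_n^{1/2}\to0 .
\]
The off-diagonal part of $n\xi_1$ is $2\sum_ix_i\sum_{j<i}W_{ij}x_j$. By two applications of Burkholder's inequality, its conditional fourth moment is at most $c(\tr W^2)^2$. The diagonal part is a sum, with weights $W_{ii}$, of independent centred variables with bounded variances and fourth moments at most $c\eta^4n^2$. Therefore
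\[
\sum_k\E\xi_1^4\le cn^{-4}\sum_k\E\{(\tr W^2)^2+\eta^4n^2\tr W^4\}\le c(n^{-1}+\eta^4)\to0 .
\]
Part 1 follows from $\xi^2\ind(|\xi|>\epsilon)\le16\xi_1^4/\epsilon^2+4\xi_2^2$. For part 2 we may take $W'=W$, by polarisation. By \eqref{eq:L2} and Cauchy--Schwarz, $\sum_k\E|\xi^2-\xi_1^2|\to0$. Finally, the martingale $\sum_k(\xi_1^2-\E_k\xi_1^2)$ has variance at most $\sum_k\E\xi_1^4\to0$.
\end{proof}

Since $\Delta C=Lxx^TL^T/q$ and $L^TC^{j-1}L=G^j$, expanding $\tr(C+\Delta C)^l$ gives
\begin{equation}\label{eq:P}
\Delta s_l=P_l(\rho_1,\dots,\rho_l),
\end{equation}
where $P_l$ is a sum of $2^l-1$ monomials $\rho_{j_1}\cdots\rho_{j_t}$ with $j_1+\dots+j_t=l$. The first four are
\begin{gather*}
P_1=\rho_1,\qquad P_2=2\rho_2+\rho_1^2,\qquad P_3=3\rho_3+3\rho_1\rho_2+\rho_1^3,\\
P_4=4\rho_4+4\rho_1\rho_3+2\rho_2^2+4\rho_1^2\rho_2+\rho_1^4 .
\end{gather*}

A stopping rule takes the place of bounds on extreme eigenvalues. Let $\nu$ be the first $k<p$ at which one of the inequalities
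\[
q\ge d/2,\qquad x^TGx\le2s_1,\qquad \hat q\ge\hat d/2,\qquad x^T\hat Gx\le2\hat s_1
\]
fails, with $\nu=p$ if none does. By Proposition \ref{prop:update}, $U_k$ and $V_k$ have rank $k$ for all $k\le\nu$. For $k>\nu$ we redefine $L,Q,\hat L,\hat Q$ to be zero, so that $C,G,s_j,W_j$ and their hatted versions vanish too. The event $\{k>\nu\}$ depends only on the first $k$ columns.

\begin{lemma}\label{lem:stop}
For each fixed $j\ge1$ we have $\E s_j=O(n)$, and $Q$, $G^j$ and $W_j$ are admissible. Moreover, $\mathbb P(\nu=p)\to1$.
\end{lemma}

\begin{proof}
For $k<\nu$ we have $\Delta s_1=\rho_1\le4s_1/d$. Iterating gives $s_1\le cn$, and hence $\rho_1\le c$. Now $\rho_j=(Lx)^TC^{j-1}(Lx)/q$, and the eigenvalues of $C$ are at least one. So H\"older's inequality gives $\rho_j\le\rho_1^{1-j/l}\rho_l^{j/l}$ for $j\le l$, and every monomial in \eqref{eq:P} is at most $c\rho_l$. Thus
\[
\Delta s_l\le(c/n)\,x^TG^lx .
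\]
This also holds for $k\ge\nu$, when $\Delta s_l\le0$. Taking expectations gives $\Delta\E s_l\le(c/n)\E s_l$, and so $\E s_l=O(n)$. Admissibility follows, because $\tr Q^4\le n$ and $\tr(r_jQ)^4=s_j^4/d^3\le c\,s_{4j}$.

If $\nu<p$, then at $k=\nu$ we have $|\xi(Q)|>d/(2n)$ or $|\xi(G)|>a/n$, or a hatted version of one of these. By Lemma \ref{lem:quad}, the probability of this tends to zero.
\end{proof}

From now on we use \eqref{eq:P} and Proposition \ref{prop:update} on the event $\{\nu=p\}$. Expectations always refer to the stopped matrices, and are not conditioned on this event.

Next we compare \eqref{eq:P} with a differential equation, in the manner of \citet{Wormald}. For real $k\in[0,p]$ define
\[
m=\frac{ak}{d},\qquad r=\frac{a+m}{d}=\frac{ab}{d^2},\qquad e=\frac{b+m}{d},\qquad g=r(e-1).
\]
With a dot denoting the derivative in $k$,
\begin{equation}\label{eq:rules}
\dot m=r,\qquad \dot r=\frac{2r}{d},\qquad \dot e=\frac{e+r}{d},\qquad \dot g=\frac{2g+r(e+r)}{d}.
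\end{equation}

\begin{lemma}\label{lem:lln}
We have $q/d=1+o_P(1)$. For $j\le4$ we have $z_j=o_P(1)$ and $r_j=\bar r_j+o_P(1)$, where
\[
\bar r_1=r,\qquad \bar r_2=re,\qquad \bar r_3=r(e^2+g),\qquad \bar r_4=r(e^3+3eg+rg).
\]
\end{lemma}

\begin{proof}
The first two claims follow from Lemma \ref{lem:quad}, applied to $Q$ and $W_j$. On $\{\nu=p\}$ the trace $s_j$ increases with $k$, so $r_j=O_P(1)$ by Lemma \ref{lem:stop}. Hence \eqref{eq:P} gives $\Delta s_j=P_j(r_1,\dots,r_j)+o_P(1)$.

The functions $\bar s_j=\bar r_jd$ start at $a$ and satisfy $\dot{\bar s}_j=P_j(\bar r_1,\dots,\bar r_j)$. Indeed, by \eqref{eq:rules}, for $j=1,\dots,4$ both sides equal $r$ times
\[
1,\qquad 2e+r,\qquad 3e^2+3g+3re+r^2,\qquad 4e^3+12eg+8rg+6re^2+4r^2e+r^3 .
\]
Also $\Delta\bar s_j=\dot{\bar s}_j+O(1/n)$. Since $P_j$ is $j$ times its last argument plus a polynomial in the others, the claim for smaller indices gives $\Delta(s_j-\bar s_j)=(j/d)(s_j-\bar s_j)+o_P(1)$. Iterating over $k$ gives $s_j-\bar s_j=o_P(n)$, which completes the induction on $j$.
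\end{proof}

The last lemma is needed only when $\beta\ne0$. Let $\tr_1$ and $\tr_2$ denote the sums of the first $a$ and the last $b$ diagonal entries. The upper left block of $G^j$ is $C^{j-1}$, so with $s_0=a$,
\begin{equation}\label{eq:blocks}
\tr_1W_j=-\tr_2W_j=s_{j-1},\qquad \tr_1Q=0,\qquad \tr_2Q=d .
\end{equation}

\begin{lemma}\label{lem:diag}
For $W,W'\in\{Q,W_1,W_2,\hat Q,\hat W_1,\hat W_2\}$,
\[
\sum_iW_{ii}W'_{ii}=\frac{\tr_1W\,\tr_1W'}{a}+\frac{\tr_2W\,\tr_2W'}{b}+o_P(n).
\]
\end{lemma}

\begin{proof}
Let $Y_0,Y_1,Y_2\in\mathbb R^n$ be the diagonals of $Q,G,G^2$. Let $\Pi$ be the orthogonal projection that subtracts from each of the two blocks of a vector its average. It suffices to show that $|\Pi Y_j|=o_P(\sqrt n)$ in Euclidean norm.

Put $\zeta_0=Qx$, $\zeta_1=Gx$ and $\zeta_2=G^2x$. Apply Proposition \ref{prop:update} to $Q$, $G=L^TL$ and $G^2=L^TCL$. With products of vectors taken entrywise, this gives
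\[
q\Delta Y_0=-\zeta_0^2,\qquad q\Delta Y_1=\rho_1\zeta_0^2-2\zeta_0\zeta_1,\qquad
q\Delta Y_2=\rho_2\zeta_0^2-2\zeta_0\zeta_2+(\zeta_1-\rho_1\zeta_0)^2 .
\]
For a fixed vector $t$ we have $\E(t^Tx)^4\le c|t|^4$. Thus $\E|\zeta_i\zeta_j|^2\le c\,\E(n+s_4+s_8)=O(n)$.

We make two replacements in the partial sums of the $\Delta Y_j$. First, replace $q,\rho_1,\rho_2$ by $d,r,re$. By Lemma \ref{lem:lln}, each term changes the sum by at most $o_P(1/n)\sum_k|\zeta_i\zeta_j|=o_P(\sqrt n)$. Second, replace the products by their conditional means, which are
\[
\E_k\zeta_0^2=Y_0,\qquad \E_k\zeta_1^2=Y_2,\qquad \E_k\zeta_0\zeta_1=\E_k\zeta_0\zeta_2=0 .
\]
The error is a martingale with mean squared norm $O(1)$, so it is $O_P(1)$ by Doob's inequality. The three increments have now become $-Y_0/d$, $rY_0/d$ and $\{(re+r^2)Y_0+Y_2\}/d$.

Since $\Pi Y_j=0$ at $k=0$, the quantity $u(k)=\sum_j|\Pi Y_j|$ satisfies
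\[
u(k)\le o_P(\sqrt n)+(c/n)\sum_{i<k}u(i).
\]
The discrete Gronwall inequality gives $u(k)=o_P(\sqrt n)$.
\end{proof}

\section{Proof of Main Results}

\begin{proof}[Proof of Proposition \ref{prop:update}]
The claim about the rank and the formula for $\Delta Q$ are one step of Gram--Schmidt orthogonalisation. Next, $L$ is the only matrix of the form $(I_a,\,*)$ that annihilates both the range of $Q$ and the first $k$ columns of $\binom UV$. The matrix $L-Lxx^TQ/q$ has this form. It annihilates those columns, because $Q$ does, and it also annihilates $x$ and the range of $Q+\Delta Q$. Hence it equals $L+\Delta L$. Multiplying it by its transpose and using $LQ=0$ gives $\Delta C$.

By \eqref{eq:P}, the new values of $s_1$ and $s_2$ are $r_1d+\rho_1$ and $(d+2)r_2+2z_2+\rho_1^2$, while $d$ falls by one. Therefore
\begin{align*}
\Delta H_1&=d(r_1d+\rho_1)-(d+1)r_1d=d\,z_1,\\
2\Delta H_2&=d(d+1)(2z_2+\rho_1^2)-d(r_1d+\rho_1)^2+(d+1)r_1^2d^2=2d(d+1)z_2+d^2z_1^2 .\qedhere
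\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Invertibility follows from Lemma \ref{lem:stop}. At $k=p$, write $\delta_j=s_j-\bar s_j$ and note that
\begin{equation}\label{eq:end}
(b/a)r=(1-y_2)^{-2},\qquad e=1+rh^2,\qquad g=r^2h^2 .
\end{equation}

\medskip\noindent\emph{Step 1: the centring.}
The integrals of $\sqrt{(t_+-t)(t-t_-)}$ against $\dd t/t$ and $\dd t$ are $\frac\pi2(\sqrt{t_+}-\sqrt{t_-})^2$ and $\frac\pi8(t_+-t_-)^2$. Hence
\[
\int(y_1+y_2t)\,\dd F_{\bm y}=\frac{h^2}{1-y_2},\qquad \int t(y_1+y_2t)\,\dd F_{\bm y}=\frac{h^2}{(1-y_2)^3}.
\]
By \eqref{eq:R}, the averages of the same two polynomials over the eigenvalues of $R$ are $(s_1-a+p)/a$ and $b(s_2-s_1)/a^2$. At $s_j=\bar s_j$ these equal the two integrals. The two polynomials and the constants span all quadratics, so \eqref{eq:R} gives
\begin{equation}\label{eq:T1}
T_1:=\tr(I-R)^2-p\int(1-t)^2\,\dd F_{\bm y}=(b/a)^2\{\delta_2-2(1+a/b)\delta_1\}.
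\end{equation}
As $1-h^2=(1-y_1)(1-y_2)$, the substitution $t\mapsto1/t$ in \eqref{eq:F} exchanges $y_1$ and $y_2$. The centred statistic is therefore $T_1+\hat T_1$.

\medskip\noindent\emph{Step 2: the martingale.}
Let $A_1=W_1$, $A_2=d\,W_2$ and $\mathcal M_j=\sum_kx^TA_jx$. By \eqref{eq:L2}, the martingale $\mathcal M_j$ is $O_P(n^j)$. In \eqref{eq:key} we substitute the identities
\[
d\,z_j=x^TW_jx-\frac{n^2}{q}\,\xi(W_j)\xi(Q),\qquad z_1^2=\frac{n^2}{q^2}\,\xi(W_1)^2 .
\]
By Lemma \ref{lem:lln} and \eqref{eq:L2}, in the resulting sums we may replace $q$ by $d$, and $d(d+1)$ by $d^2$, within the errors shown below. Part 2 of Lemma \ref{lem:quad} then gives
\begin{align*}
\sum_k\Delta H_1&=\mathcal M_1-\sum_k\langle W_1,Q\rangle/d+o_P(n),\\
\sum_k\Delta H_2&=\mathcal M_2+\sum_k\big\{\tfrac12\langle W_1,W_1\rangle-\langle W_2,Q\rangle\big\}+o_P(n^2).
\end{align*}
Since $GQ=0$, we have
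\begin{equation}\label{eq:tr}
\tr W_jQ=-s_j,\qquad \tr W_iW_j=(r_{i+j}+r_ir_j)d .
\end{equation}
So \eqref{eq:blocks} and Lemmas \ref{lem:lln} and \ref{lem:diag} yield
\begin{align*}
-\langle W_1,Q\rangle/d&=2r+\beta a/b+o_P(1),\\
\tfrac12\langle W_1,W_1\rangle-\langle W_2,Q\rangle&=r(3e+r)d+\beta\{a+an/(2b)\}+o_P(n).
\end{align*}

Let $\bar H_j$ be $H_j$ with $\bar s_1,\bar s_2$ in place of $s_1,s_2$, so that $\bar H_j=H_j$ at $k=0$. Explicitly,
\[
\bar H_1=ab+a+m,\qquad \bar H_2=\tfrac12ab(b-a+3e-r)+O(n).
\]
By \eqref{eq:rules}, the displayed main terms have derivatives $r$ and $\frac12r(3e+r)d$. Subtracting $\bar H_j$ thus removes half of the drift that does not involve $\beta$. Again by \eqref{eq:rules}, the remaining halves are the derivatives of $m$ and $med+\frac12(gd^2-m^2)$, both of which vanish at $k=0$. We conclude that at $k=p$ the differences $J_j=H_j-\bar H_j$ satisfy
\begin{equation}\label{eq:J}
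\begin{aligned}
J_1&=\mathcal M_1+m+\beta y_2a+o_P(n),\\
J_2&=\mathcal M_2+med+\tfrac12(gd^2-m^2)+\beta\{y_2ab+\tfrac12a^2(y_1+y_2)\}+o_P(n^2).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: the mean.}
In this step $k=p$. By definition,
\[
J_1=(d+1)\delta_1,\qquad J_2=\tfrac12(d+1)\{(d+2)\delta_2-2rd\,\delta_1-\delta_1^2\}.
\]
Since $J_j=O_P(n^j)$, both $\delta_j$ are $O_P(1)$, with $\delta_1=J_1/d+o_P(1)$ and $\delta_2=2r\delta_1+2J_2/d^2+o_P(1)$. Inserting these in \eqref{eq:T1} and using \eqref{eq:end} gives
\[
T_1=\bm K^T\Phi\binom{J_1}{J_2}+o_P(1),\qquad
\bm K=\binom{K_2}{K_3},\quad \Phi=\begin{pmatrix}1/v&0\\-2ed/v^2&2/v^2\end{pmatrix},\quad v=rhd .
\]
Here $v^2=gd^2$, $m/v=y_2/h$, $a/v=(1-y_2)/h$ and $ed=b+m$. Consequently
\begin{equation}\label{eq:omega}
\Phi\binom{m}{med+\frac12(gd^2-m^2)}=\binom{y_2/h}{1-y_2^2/h^2},\qquad \bm K^T\Phi\binom{a}{ab}=\omega .
\end{equation}
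The remaining deterministic term of \eqref{eq:J} contributes $\beta K_3(y_1+y_2)a^2/v^2=\beta(y_1+y_2)/(1-y_2)^2$ to $T_1$. The deterministic terms therefore add up to $\mu_1$, and
\begin{equation}\label{eq:final}
T_1+\hat T_1=\mu(\bm y)+\sum_kx^TBx+o_P(1),\qquad
B=\sum_{j=1}^2\big\{(\bm K^T\Phi)_jA_j+(\hat{\bm K}^T\hat\Phi)_j\hat A_j\big\}.
\end{equation}
Column $j$ of $\Phi$ is $O(n^{-j})$, so $nB$ is admissible, and it has trace zero. By Lemma \ref{lem:quad}, the martingale in \eqref{eq:final} satisfies the Lindeberg condition. It remains to evaluate the sum of its conditional variances,
\[
\sum_k\langle B,B\rangle=2\sum_k\tr B^2+\beta\sum_{k,i}B_{ii}^2 .
\]

\medskip\noindent\emph{Step 4: the variance.}
By \eqref{eq:blocks} and Lemma \ref{lem:lln}, $\tr_1A_1=a$ and $\tr_1A_2=ab+o_P(n^2)$. Thus \eqref{eq:omega} gives $\tr_1B=-\tr_2B=\omega-\hat\omega+o_P(1)$, and by Lemma \ref{lem:diag}
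\begin{equation}\label{eq:betavar}
\sum_{k,i}B_{ii}^2=(y_1+y_2)(\omega-\hat\omega)^2+o_P(1).
\end{equation}

For $\tr B^2$ we need \eqref{eq:tr} and the mixed traces $\tr W_i\hat W_j$. The matrices $M$ and $\hat M$ are mutually inverse maps between the column spaces of $V_k$ and $U_k$, and vanish on the orthogonal complements. The singular value decomposition of $M$ therefore splits $\mathbb R^n$ orthogonally into the following subspaces:
\begin{itemize}
\item the range of $Q$, on which $G=0$ and $\hat G=I$;
\item the range of $\hat Q$, on which $G=I$ and $\hat G=0$;
\item one plane for each nonzero singular value $t$, on which $G=\left(\begin{smallmatrix}1&-t\\-t&t^2\end{smallmatrix}\right)$ and $\hat G=G/t^2$.
\end{itemize}
It follows that $\tr W_i\hat W_j=\tr G^i\hat G^j-s_i-\hat s_j$, and that only the planes contribute to $\tr G^i\hat G^j$. On the sum of the planes $G\hat G=\hat GG=G+\hat G$, while $G^i$ and $\hat G^j$ have traces $s_i-\hat d$ and $\hat s_j-d$. Hence
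\[
\tr W_1\hat W_1=-(d+\hat d),\qquad \tr W_2\hat W_1=s_1-d-2\hat d,\qquad \tr W_2\hat W_2=2(s_1+\hat s_1)-3(d+\hat d).
\]

Now put $\Lambda=gd^2$ and $N=ab-d\hat d$. Both vanish at $k=0$, and $\dot\Lambda=r(e+r)d$ and $\dot N=d+\hat d$. The table lists each trace after Lemma \ref{lem:lln} has been used to replace $s_j,\hat s_j$ by their deterministic approximations. Each entry in the last column is checked by one differentiation, using also that $ed=b+m$ has derivative $r$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
\text{trace}&\text{approximation}&\text{integral from }0\\\hline
\tr A_1A_1& r(e+r)d&\Lambda\\
\tr A_1A_2& r(e^2+g+re)d^2& ed\Lambda\\
\tr A_2A_2& r(e^3+3eg+rg+re^2)d^3& e^2d^2\Lambda+\Lambda^2/2\\
\tr A_1\hat A_1&-(d+\hat d)&-N\\
\tr A_2\hat A_1& N-d(d+\hat d)&-Nd\\
\tr A_2\hat A_2&(2N-d\hat d)(d+\hat d)&-Nd\hat d+N^2/2
\end{array}
\]
The sum over $k$ of a trace with indices $i,j$ equals its entry in the last column at $k=p$, up to $o_P(n^{i+j})$. At $k=p$ we have $\Lambda=v^2$, $N=(1-h^2)v\hat v$ and $\Phi(1,d)^T=(1,-2h)^T/v$. So, up to $o_P(1)$,
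\begin{align*}
\Phi\Big(\sum_k\tr A_iA_j\Big)_{ij}\Phi^T&=\begin{pmatrix}1&0\\0&2\end{pmatrix},\\
\Phi\Big(\sum_k\tr A_i\hat A_j\Big)_{ij}\hat\Phi^T&=-(1-h^2)\begin{pmatrix}1&-2h\\-2h&4h^2\end{pmatrix}+2(1-h^2)^2\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\end{align*}
By the definition of $B$, this gives
\begin{align*}
\sum_k\tr B^2={}&K_2^2+2K_3^2+\hat K_2^2+2\hat K_3^2-2(1-h^2)(K_2-2hK_3)(\hat K_2-2h\hat K_3)\\
&+4(1-h^2)^2K_3\hat K_3+o_P(1).
\end{align*}
With \eqref{eq:betavar}, we obtain $\sum_k\langle B,B\rangle=\sigma^2(\bm y)+o_P(1)$. Since $\mu$ and $\sigma^2$ are continuous at $\bm\gamma$, the martingale central limit theorem applied to \eqref{eq:final} completes the proof.
\end{proof}

\end{document}
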